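# Minimax Internal Regret on a Continuum, at Every Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

On a continuous action space, internal regret is the gain from moving the learner's probability mass out of a ball and onto another action. For $L$-Lipschitz, possibly non-convex losses on a compact set of radius $R$ in $\mathbb R^d$, Sharma (2024) bounds this gain by $O(\sqrt{dT\ln(RLT)})$ for balls of vanishing radius. We determine how the gain depends on the radius. One learner handles all radii up to $r$ with regret $O\big(\sqrt{T(1+d\ln(1+rL\sqrt T))}\big)$, whatever $R$ is, and for $d\ge2$ both the factor $d$ and the logarithm are necessary. On connected action spaces, an integral test decides which concave, polynomially growing bounds can hold at all radii at once, up to a factor independent of $T$, $L$ and $R$. On the unit interval, the minimax regret per unit radius is $(2+o(1))LT/\ln T$.

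## Introduction

A learner plays for $T$ rounds. In each round it chooses a distribution over an action space $\mathcal C$ and then sees a loss function. Internal regret asks how much it would have saved by playing $b$ whenever it played $a$. With finitely many actions, keeping this quantity small leads to correlated equilibrium.

On a continuum the question needs a resolution. A learner that spreads its mass over many points has almost no regret at any one of them, however badly it plays. It is therefore natural to replace $a$ by a ball around $a$. Large balls then force the learner to concentrate near good actions, while small balls reward it for spreading out. This paper finds the best possible compromise, with full information and without convexity.

### Related Work

**Internal regret.** For $N$ actions, Cesa-Bianchi and Lugosi (2003) obtain $O(\sqrt{T\ln N})$, and Stoltz (2005) proves a lower bound of order $\sqrt T$. The closest work to ours is Sharma (2024), which introduces swaps between balls. Its main result (Theorem 4 there) runs the finite algorithm on a net and obtains $O(\sqrt{dT\ln(RLT)})$ at radius zero.

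**Larger classes of deviations.** General bounds for finite classes (Rakhlin, Sridharan, and Tewari 2011) apply to the $N^{O(d)}$ subsets that balls cut from an $N$-point net. This gives $O(d\sqrt{T\ln(RLT)})$ at all radii. The adaptive bounds of Lu, Sun, and Zhang (2025) and Hait et al. (2025) grow as $\sqrt n$ when $n\le N/2$ actions are moved. Against all swap functions, Fishelson et al. (2025) obtain $\tilde O(T^{(d+1)/(d+2)})$ for Lipschitz losses. Hu, Schneider, and Wu (2026) randomize across scales to obtain $\tilde O(\sqrt T)$ for convex losses on an interval. None of these works determines the dependence on the radius.

**Techniques.** Playing a stationary distribution is classical (Foster and Vohra 1999; Blum and Mansour 2007). We use expert-specific learning rates with a correction term, as Chen, Luo, and Wei (2021) do, and a running-maximum potential in the spirit of Azéma and Yor (1979). Smoothing of continuous actions appears in Krishnamurthy et al. (2020). Our algorithm for the interval combines a variant of inverse-gap weighting (Abe and Long 1999) with the one-round minimax method of Lee et al. (2022). Our last lower bound descends a tree in blocks of noisy rounds, following Ben-David, Pál, and Shalev-Shwartz (2009).

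### Summary of Results

- On every compact set, the regret at all radii up to $r$ can be held to $O\big(\sqrt{T(1+d\ln(1+rL\sqrt T))}\big)$ (Theorem 4). Taking $r=2R$ extends Sharma's bound from radius zero to every radius, and smaller $r$ improves the rate. Over compact sets this is optimal up to an absolute constant when $d\ge2$, $rL\sqrt T\ge Cd^2$ and $d\ln(rL\sqrt T)\le T$ (Theorem 9).
- Our main result, Theorem 5, treats connected sets of diameter $D\ge1/L$. Up to a factor depending only on $d$ and the growth exponent, a concave, polynomially growing bound $g(\epsilon)$ is achievable at all radii $\epsilon$ if and only if
$$\int_0^D\frac{dg(r)}{\sqrt T+T\min\{1,Lr\}}\gtrsim1 .$$
- For the normalized internal regret defined by Sharma (2024), the minimax value on $[0,1]$ is $(2+o(1))LT/\ln T$ (Theorem 7).

## Notation and Terminology

Let $\mathcal C\subset\mathbb R^d$ be compact with diameter $D$, and let $B(a,\epsilon)=\{x\in\mathcal C:\|x-a\|\le\epsilon\}$. The learner knows $T$ and $L$. In round $t$ it chooses a Borel probability measure $p_t$ on $\mathcal C$ and observes an $L$-Lipschitz loss $l_t:\mathcal C\to[0,1]$. We write $\delta=1/(L\sqrt T)$, use $\mathbf I[\cdot]$ for indicators, and let $C$ denote a sufficiently large absolute constant. Define
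$$G(A,b)=\sum_{t=1}^T\int_A\big(l_t(x)-l_t(b)\big)\,p_t(dx),\qquad \mathrm{Reg}(\epsilon)=\sup_{a,b\in\mathcal C}\max\{0,G(B(a,\epsilon),b)\}.$$

A *gauge* is a continuous nondecreasing function $g$ on $[0,D]$ with $g(0)=0$ and $g>0$ elsewhere. Its minimax value is
$$\mathcal V_T(g)=\inf_{\text{learners}}\ \sup_{l_1,\dots,l_T}\ \mathbf E\sup_{0<\epsilon\le D}\frac{\mathrm{Reg}(\epsilon)}{g(\epsilon)} .$$
Our algorithms choose $p_t$ deterministically, so their guarantees also hold against adaptive adversaries. Our lower bounds allow randomized learners.

Sharma's quantity $R^i_T$ is obtained as follows. For $a\ne b$, average $G(B(a,\epsilon),b')$ over $b'$ uniform in $B(b,\epsilon)$, divide by $\epsilon$, and let $\epsilon\to0$. For $a=b$ the value is zero. Then maximize over $a,b$, which we read as a supremum over the pairs whose limit exists in $[-\infty,\infty]$.

The proof of Sharma's theorem does not divide by $\epsilon$: the quantity it bounds is $\mathrm{Reg}(0)$. We treat both readings. For $d\ge2$, any bounded density makes the normalized limit zero. For $d=1$, the limit already controls every radius.

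**Lemma 1.** *If $\mathcal C=[0,1]$, then $R_T^i=\sup_{\epsilon>0}\mathrm{Reg}(\epsilon)/\epsilon$.*

*Proof.* An average is at most a supremum, which gives "$\le$". Conversely, suppose $R^i_T=M<\infty$ and fix $b$. The signed measure $\gamma=G(\cdot,b)$ has no atom at $b$. For $a\ne b$, the ratio defining $R_T^i$ differs from $\gamma(B(a,\epsilon))/\epsilon$ by at most $L\sum_tp_t(B(a,\epsilon))$. This error is bounded, and it tends to zero for all but countably many $a$.

By the differentiation theorem for measures (Mattila 1995, Chapter 2), $\gamma(B(a,\epsilon))/(2\epsilon)$ tends to the density of $\gamma$ Lebesgue-almost everywhere. It tends to $+\infty$ almost everywhere for the positive singular part of $\gamma$. So that part vanishes and the density is at most $M/2$. Hence $\gamma(B(a,\epsilon))\le M\epsilon$ for all $a$ and $\epsilon$. □

## A Potential Function for Sets of Actions

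We begin with $N$ actions and losses in $[0,1]^N$. We need to bound the gain from moving a set $A$ to a target $j$ by a small power of $|A|$, for all $A$ at once.

In Algorithm 1, the weight $w_{ij}$ learns whether $i$ should be moved to $j$, and $u_j$ is the weight of the target $j$. The number $v_j\ge u_j$ is a nondecreasing envelope. It bounds the flow into $j$, and so, by stationarity, the flow out of $j$.

**Algorithm 1: Envelope Weights($k$), for real $k\ge4$**

1. Set $\eta=\sqrt{k/T}$. If $50\eta N^{1/k}>1$, play uniformly in every round. Otherwise set $u_j=v_j=1/N$ and $Y_{ij}=0$ for all $i,j$, and perform steps 2–5 in each round.
2. Let $V=\sum_jv_j$. Let $q_j$ be the largest value of $v_j/V$ in this or any earlier round. Set
$$\theta_j=q_j^{-1/k},\qquad s_j=\theta_jq_j,\qquad w_{ij}=\min\{1,\,e^{Y_{ij}/s_i}/\theta_i\}.$$
3. Play the stationary distribution $p$ of the chain with rate $\theta_ju_jw_{ij}+\eta v_j$ from $i$ to $j$. Observe the loss vector $l$.
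4. Set $\mu_i=\min\{\theta_i,p_i^{-2/k}\}$ and $y_{ij}=\eta p_i(l_i-l_j-50\eta\mu_i)$. Add $y_{ij}$ to $Y_{ij}$.
5. Set $x_j=\sum_iw_{ij}(y_{ij}+y_{ij}^2/s_i)$ and multiply $u_j$ by $e^{\theta_jx_j}$. If now $u_j>v_j$, *reset* both to $\sqrt{u_jv_j}$.

We suppress the round index and repeatedly use $e^z\le1+z+z^2$ for $z\le5/4$.

**Lemma 2.** *Suppose $50\eta N^{1/k}\le1$. In every round, $y_{ij}\le\frac54s_i$ and $\sum_iq_i\le58k$. For each $j$, the sum of $x_j$ over all rounds is at most $116k$.*

*Proof.* Since $1/N\le q_i\le1$, we have $\eta\le1/50$ and $50\eta\theta_i\le1$. Hence $y_{ij}\le\eta p_i$ and $|y_{ij}|\le2\eta p_i$. Put
$$m_j=\sum_ip_iw_{ij}\le1,\qquad I_j=\theta_ju_jm_j,\qquad O_i=p_i\sum_j\theta_ju_jw_{ij}.$$
Stationarity and $u_i\le v_i\le Vq_i$ give
$$O_i+\eta Vp_i=I_i+\eta v_i\le\tfrac54Vs_i.\tag{1}$$
Thus $\eta p_i\le\frac54s_i$. This proves the first claim and gives $|x_j|\le7\eta m_j$.

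Consider the potential $\Phi=\sum_j(u_j+v_j)$. A reset cannot increase it, and $|\theta_jx_j|\le7/50$. So its increase in one round is at most
$$\eta\sum_i(O_i-I_i)l_i-50\eta^2\sum_i\mu_iO_i+4\eta^2\sum_i\frac{O_ip_i}{s_i}+49\eta^2\sum_j\theta_jI_j .$$
Here the first three terms bound $\sum_j\theta_ju_jx_j$, and the fourth bounds $\sum_j\theta_j^2u_jx_j^2$. By (1), the first term is at most $\eta^2V$, the second is at most $\eta^2V-50\eta^2\sum_i\mu_iI_i$, and the third is at most $5\eta^2V$.

For the fourth term, either $\theta_j=\mu_j$ or $q_j<p_j^2$. In the latter case $\theta_jI_j\le Vq_j^{1-2/k}\le Vp_j$, because $k\ge4$. So the fourth term is at most $49\eta^2(V+\sum_j\mu_jI_j)$. The total increase is at most $56\eta^2V\le56\eta^2\Phi$. Since $\Phi$ starts at $2$, we always have $\ln V\le57k$.

When the $v_i$ grow to $v_i'$ with sum $V'$, each $q_i$ grows by at most $(v_i'-v_i)/V'$. Their sum therefore grows by at most $\ln(V'/V)$. Hence $\sum_iq_i\le1+\ln V\le58k$.

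Finally, split time into phases that end at the resets of $j$. Within a phase $v_j$ is constant and $V\ge1$ is nondecreasing. So $\theta_j$ is constant, and $1/\theta_j\le\min\{1,v_j\}^{1/k}$. A phase leading from $u_j=v_j=\nu$ to $u_j=v_j=\nu'$ has $\sum x_j=2\ln(\nu'/\nu)/\theta_j$. An unfinished last phase has $\sum x_j\le0$. With $V$ at its final value, the total is at most
$$2\int_0^V\min\{1,z\}^{1/k}\,\frac{dz}z=2(k+\ln V)\le116k.\qquad□$$

**Lemma 3.** *For every set $A$ of actions and every action $j$, Algorithm 1 satisfies $G(A,j)\le340\sqrt{kT}\,|A|^{2/k}$.*

*Proof.* Assume $A\neq\emptyset$. Under uniform play, $G(A,j)\le T|A|/N\le T(|A|/N)^{1/k}\le50\sqrt{kT}|A|^{1/k}$. Otherwise Lemma 2 applies.

For $q\in(0,1]$ let $\theta=q^{-1/k}$ and $s=\theta q$, and define
$$\Omega_q(w)=sw\ln(\theta w)-sw+2q,\qquad\phi_q(Y)=\max_{0\le w\le1}\big(wY-\Omega_q(w)\big).$$
With $c=1/(k-1)$ we have $\theta=s^{-c}$ and $q=s^{1+c}$. Differentiating in $s$ and then minimizing over $w\ge0$ gives
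$$\partial_s\Omega=w\ln(\theta w)-(1+c)w+2(1+c)/\theta\ \ge\ (2+2c-e^c)/\theta>0 .$$
Also $\Omega_q(w)\to0$ as $q\to0$. Hence $\phi_q$ is nonincreasing in $q$, and $\phi_q(0)\le0$.

The derivative of $\phi_q$ is the maximizer $w(Y)=\min\{1,e^{Y/s}/\theta\}$. It satisfies $w(Y+z)\le w(Y)e^{z/s}$ for $z\ge0$, and the reverse inequality for $z\le0$. So for $y\le\frac54s$,
$$\phi_q(Y+y)-\phi_q(Y)\le w(Y)\,s\,(e^{y/s}-1)\le w(Y)(y+y^2/s).$$
Each $q_i$ is nondecreasing in time. Telescoping and Lemma 2 show that, at the end, $\sum_i\phi_{q_i}(Y_{ij})\le116k$.

In the definition of $\phi$, choose $w=1$ for $i\in A$ and $w=0$ otherwise. We have $\Omega_q(0)=2q$ and $\Omega_q(1)\le2q+q^{1-2/k}$. By Hölder's inequality,
$$\sum_{i\in A}Y_{ij}\le116k+2\sum_iq_i+\sum_{i\in A}q_i^{1-2/k}\le290k|A|^{2/k}.$$
Hölder's inequality also gives $\sum_{i\in A}p_i\mu_i\le|A|^{2/k}$ in each round. Therefore $\eta G(A,j)\le(290k+50\eta^2T)|A|^{2/k}=340k|A|^{2/k}$. □

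## Optimal Internal Regret on a Continuum

### Compact Action Spaces

Let $Z\subseteq\mathcal C$ be a maximal set with pairwise distances greater than $\delta$.

**Theorem 4.** *Run Algorithm 1 on $Z$. Then for all $\epsilon\ge0$, all $a,b\in\mathcal C$ and all Borel sets $A\subseteq B(a,\epsilon)$,*
$$G(A,b)\le341\sqrt{kT}\,(1+2\epsilon/\delta)^{2d/k}.$$
*In particular, for any $r\ge0$, the choice $k=4+2d\ln(1+2r/\delta)$ gives*
$$\sup_{\epsilon\le r}\mathrm{Reg}(\epsilon)\le C\sqrt{T\big(1+d\ln(1+rL\sqrt T)\big)}.$$

*Proof.* Euclidean balls of radius $\delta/2$ around the points of $Z$ are disjoint. Comparing volumes gives $|A\cap Z|\le(1+2\epsilon/\delta)^d$. By maximality, some point of $Z$ is within $\delta$ of $b$. Using it as the target changes $G$ by at most $L\delta T=\sqrt T$. Apply Lemma 3. □

### Connected Action Spaces

We now ask which bounds can hold at all radii together. Define the *capacity* of a gauge by
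$$K_T(g)=\int_0^D\frac{dg(r)}{\sqrt T+T\min\{1,Lr\}}.$$
The denominator is the cost of keeping a unit of mass at distance $r$ from a good action. The numerator is the regret allowed at that distance. The capacity thus measures how much mass the learner can afford to place.

**Theorem 5.** *Let $\mathcal C$ be compact and connected, with $D\ge1/L$, and let $T\ge16$. Let $g$ be a concave gauge such that $g(r)/r^\beta$ is nondecreasing for some $\beta\in(0,\frac12]$. Then*
$$\frac1{200\,K_T(g)}\ \le\ \mathcal V_T(g)\ \le\ \frac{C\sqrt{d/\beta}}{K_T(g)} .$$
*The lower bound holds for every gauge.*

For $z\in Z$ and $0\le\rho\le D/2$, connectedness provides a point of $\mathcal C$ at distance exactly $\rho$ from $z$. Let $y(z,\rho)$ be the lexicographically smallest such point, which is a Borel function of $\rho$.

**Algorithm 2: Blurred Envelope Weights($g,\beta$)**

1. Let $\nu$ be the probability measure on $[0,D/2]$ given by
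$$\nu(d\rho)=\frac{dg(\rho)}{K'\,(\sqrt T+T\min\{1,L\rho\})},$$
where $K'$ is the normalizing constant.
2. Simulate Algorithm 1 on $Z$ with $k=2d/\beta$, obtaining distributions $p_t^0$.
3. In round $t$, play the law of $y(z,\rho)$ for independent $z\sim p^0_t$ and $\rho\sim\nu$.

*Proof of the upper bound.* Concavity makes the integrand of $K_T(g)$ nonincreasing, so $K'\ge K_T(g)/2$. Fix $a,b,\epsilon$ and let $J_z=\{\rho:y(z,\rho)\in B(a,\epsilon)\}$. Every element of $J_z$ is within $\epsilon$ of $\|z-a\|$. By concavity, for every $r>0$,
$$\int_{J_z\cap[0,r]}dg\le2g(\min\{\epsilon,r\}).\tag{2}$$
We split the gain using
$$l_t(y(z,\rho))-l_t(b)\le\min\{1,L\rho\}+\mathbf I[L\rho\le1]\,\big(l_t(z)-l_t(b)\big).$$
By (2), the first term contributes at most $2g(\epsilon)/K'$ to $G(B(a,\epsilon),b)$.

For the second term, let $r_j=2^j\delta$, $U_0=[0,r_0]$, and $U_j=(r_{j-1},r_j]$ for $j\ge1$. Put $\chi_j(z)=\nu(J_z\cap U_j\cap[0,1/L])$. The contribution is $\sum_j\sum_z\chi_j(z)G^0(\{z\},b)$, where $G^0$ refers to the simulated learner. The function $\chi_j$ vanishes outside $B(a,\epsilon+r_j)$, and (2) gives
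$$\chi_j(z)\le\frac{4g(\min\{\epsilon,r_j\})}{2^jK'\sqrt T}.$$
Write $\chi_j$ as an integral of the indicators of its superlevel sets, and apply Theorem 4 to each set. This yields
$$\sum_z\chi_j(z)G^0(\{z\},b)\le\frac{1364\sqrt k}{2^jK'}\,g(\min\{\epsilon,r_j\})\Big(\frac{5\max\{\epsilon,r_j\}}\delta\Big)^\beta .$$
The growth assumption gives $g(\min\{\epsilon,r_j\})\max\{\epsilon,r_j\}^\beta\le g(\epsilon)r_j^\beta$. So the $j$th term is at most $1364\sqrt{5k}\,2^{-j/2}g(\epsilon)/K'$. Summing over $j$ proves the bound. □

All our lower bounds use one family of losses. For nonempty closed sets $S^+,S^-\subseteq\mathcal C$ at distance at least $1/L$, and a sign $\zeta$, let
$$l^\zeta(x)=\min\Big\{\tfrac12,\ \tfrac14+L\,\mathrm{dist}(x,S^\zeta),\ L\,\mathrm{dist}(x,S^{-\zeta})\Big\}.$$
This function is $L$-Lipschitz. Put $r_*=1/(4L)$. For a random sign $\zeta$ and $s=\pm1$,
$$\mathbf E\,l^\zeta(x)=L\,\mathrm{dist}(x,S^s)+\frac{1+s\,\mathbf E\zeta}8\qquad\text{if }\mathrm{dist}(x,S^s)\le r_*.\tag{3}$$
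At points farther than $r_*$ from both sets, $l^\zeta\ge1/4$.

*Proof of the lower bound.* Let $M>\mathcal V_T(g)$ and $h=Mg$. Some learner satisfies $\mathbf E\,G(B(a,r),b)\le h(r)$ for all $a,b,r>0$, under every distribution on loss sequences. Take $S^\pm=\{a_\pm\}$ with $\|a_+-a_-\|=D$, and use independent unbiased signs. Let $\bar p=\mathbf E\frac1T\sum_tp_t$. Note that $\delta\le r_*$. We bound the mass of $\bar p$ in three regions.

*Far from both points.* The mean loss is smallest at $a_+$, where it equals $1/8$. Moving all of $\mathcal C=B(a_+,D)$ to $a_+$ shows that the points farther than $r_*$ from both $a_\pm$ have mass at most $8h(D)/T$.

*At distance in $(\delta,r_*]$ from $a_s$.* Let $F(r)=\int_{B(a_s,r)}\|x-a_s\|\,d\bar p$. Moving $B(a_s,r)$ to $a_s$ and using (3) gives $F(r)\le h(r)/(LT)$ for $r\le r_*$. Integrating by parts twice, the mass of this region is
$$\int_{(\delta,r_*]}\frac{dF}r\le\frac{F(r_*)}{r_*}+\int_\delta^{r_*}\frac{F(r)}{r^2}dr\le\frac{h(\delta)}{\sqrt T}+\int_\delta^{r_*}\frac{dh(r)}{LTr}.$$

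*Within $\delta$ of $a_s$.* Let $W=\frac1T\sum_tp_t(B(a_s,\delta))\in[0,1]$. Let $\mathbf E'$ refer to independent signs of mean $s\gamma$, where $\gamma=1/(2\sqrt T)$. Moving this ball to $a_{-s}$ gives $T(\gamma/4)\mathbf E'W\le h(\delta)$. The likelihood ratio of the unbiased law to the biased law has second moment $(1-\gamma^2)^{-T}\le4/3$ under $\mathbf E'$. By Cauchy–Schwarz, $(\mathbf EW)^2\le\frac43\mathbf E'W\le11h(\delta)/\sqrt T$.

Adding these masses for both values of $s$,
$$1\le2\sqrt{\frac{11h(\delta)}{\sqrt T}}+\frac{2h(\delta)}{\sqrt T}+2\int_\delta^{r_*}\frac{dh(r)}{LTr}+\frac{8h(D)}T.\tag{4}$$
Let $K=K_T(h)=MK_T(g)$. Each of $h(\delta)/\sqrt T$, $h(D)/T$ and the integral is at most $2K$. So $1\le2\sqrt{22K}+24K$, which forces $K>1/200$. □

**Corollary 6.** *Fix $\mathcal C$ and $L$ as in Theorem 5, and let $g(r)=r^\alpha$. Then $\mathcal V_T(g)$ is $\Theta(T^{(1+\alpha)/2})$ for $0<\alpha<1$, is $\Theta(T/\ln T)$ for $\alpha=1$, and is $\Omega(T)$ for $\alpha>1$.*

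*Proof.* Split the integral at $\delta$ and $1/L$. In the three cases $K_T(g)$ has order $T^{-(1+\alpha)/2}$, $(\ln T)/T$ and $1/T$. For the upper bounds take $\beta=\min\{\alpha,1/2\}$. □

### The Unit Interval

Dividing by the radius is therefore the strongest power normalization that permits sublinear regret. On an interval we can also find the leading constant.

**Theorem 7.** *For $\mathcal C=[0,1]$ and fixed $L>0$, the minimax value of $R_T^i$ is $(2+o(1))LT/\ln T$.*

*Proof.* By Lemma 1, the value is $\mathcal V_T(g)$ for $g(r)=r$.

*Lower bound.* We may assume $L\ge1$, since scaling the losses for $L=1$ handles $L<1$. Let $M>\mathcal V_T(g)$. The derivation of (4) used only balls centered at $a_\pm$, which are now the endpoints. Such a ball of radius $r$ is also a ball of radius $r/2$ about its midpoint. So (4) holds with $h(r)=Mr/2$. If $M\le3LT/\ln T$, it reads $1\le o(1)+M\ln T/(2LT)$. This proves the lower bound.

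*Upper bound.* The argument does not use the range of the losses, so we scale to $L=1$. Take $T$ large and $\eta=(\ln T)^3/T$. We first find a good density against a known $1$-Lipschitz loss $l$. Write $\Delta_{xy}=l(x)-l(y)$ and set
$$u(x)=\eta+\max_{y\in[0,1]}\tfrac12\Big(\Delta_{xy}+\sqrt{\Delta_{xy}^2+4\eta(x-y)^2}\Big).$$
Then $u\ge\eta$, the function $u$ is $(1+\eta)$-Lipschitz, and
$$\frac{\Delta_{xy}}{u(x)}+\frac{\eta(x-y)^2}{u(x)^2}\le1\quad\text{for all }x,y.\tag{5}$$
We claim that
$$(1+\eta)\int_0^1\frac{dx}{u(x)}\ge\ln\frac1{24\eta}.\tag{6}$$
For any interval $J$ containing a point $x$, the Lipschitz property gives $(1+\eta)\int_J1/u\ge\ln(|J|/u(x))$. Let $x_0$ minimize $l$, and let $y_0$ attain the maximum defining $u(x_0)$. Put $\rho=|x_0-y_0|$, $\Gamma=l(y_0)-l(x_0)\ge0$ and $u_0=u(x_0)-\eta$. Then
$$u_0(u_0+\Gamma)=\eta\rho^2,\qquad u(y_0)\le\Gamma+2\sqrt\eta .$$
If $u_0\le\eta$, then (6) follows with $J=[0,1]$ and $x=x_0$. Otherwise $\rho>0$, and since $u_0\le\rho\sqrt\eta$,
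$$u(x_0)u(y_0)\le2u_0(\Gamma+2\sqrt\eta)\le6\eta\rho .$$
Cut $[0,1]$ midway between $x_0$ and $y_0$. The product of the two lengths is at least $\rho/4$. Adding the bounds for the two pieces proves (6).

Let $N=T^2$ and $z_i=i/N$ for $1\le i\le N$. Let $\mathcal F$ be the set of probability densities that take a constant value $f_i\le1/\eta$ on each cell $(z_i-1/N,z_i]$. On that cell, $u(z_i)\le(1+2/(\eta N))u(x)$. By (6), the values $f_i=c'/u(z_i)$ define a probability density for some
$$c'\le c:=\frac{(1+\eta)(1+2/(\eta N))}{\ln(1/(24\eta))}=\frac{1+o(1)}{\ln T}\le1 .$$
This density belongs to $\mathcal F$, and (5) gives, for all $i,j$,
$$\psi_{ij}(f,l):=f_i\big(l(z_i)-l(z_j)\big)+\eta f_i^2(z_i-z_j)^2\le c .$$

Now we define the learner. Let $S_{ij}$ be the sum of $f_i(l(z_i)-l(z_j))$ over past rounds, and let $\Psi=\sum_{i,j}e^{\eta S_{ij}}$. The function $\sum_{i,j}e^{\eta S_{ij}}\psi_{ij}(f,l)$ is convex in $f$ and affine in the grid values of $l$. Taking $l$ modulo constants, both arguments range over compact convex sets. By the minimax theorem, some $f\in\mathcal F$ makes it at most $c\Psi$ for every $l$. The learner plays this $f$.

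Since $\eta f_i\le1$, the bound $e^z\le1+z+z^2$ shows that $\Psi$ grows by a factor of at most $1+\eta c$ per round. Hence, at the end,
$$S_{ij}\le cT+\frac{2\ln N}\eta=(1+o(1))\frac T{\ln T}.$$
Rounding $x$ and $b$ to the grid changes the density of $G(\cdot,b)$ at $x$ by at most $2T/(\eta N)\le2$. Integrating over a ball, whose length is at most $2\epsilon$, finishes the proof. □

**Remark 1.** Theorem 7 shows that no $\tilde O(\sqrt T)$ bound holds for $R_T^i$ on an interval if the division by $\epsilon$ is kept. Sharma's theorem should be read, as in its proof, as a bound on $\mathrm{Reg}(0)$. Theorem 4 strengthens that statement.

## A Matching Lower Bound

We now show that the logarithm in Theorem 4 is necessary even though only balls are moved. The adversary narrows down the best actions over many epochs. The geometry lets a single ball collect the actions discarded in exactly those epochs in which moving them pays.

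Let $\Sigma=\{\pm1\}^2$, and write the letters of a word $\omega$ as $\omega_e=(\xi_e,\sigma_e)$.

**Lemma 8.** *Let $1\le n\le d/2$ and $m\ge1$ be integers and let $r>0$. Put $\lambda=1/100$ and $\kappa=r\lambda^{2m}/(9\sqrt n)$. There are points $z_\omega$ and closed Euclidean balls $E_\omega$ of radius at most $r$ in $\mathbb R^d$, indexed by $\omega\in\Sigma^{nm}$, such that:*

1. *The points and centers form a set of diameter at most $r$. Each $z_\omega$ is at least $\kappa$ from every other point and from every center.*
2. *If $\omega'\ne\omega$ first differs from $\omega$ at position $e$, then $z_{\omega'}\in E_\omega$ if and only if $\sigma_e=1$.*
3. *If $n=1$ and $\omega'\ne\omega$, then $z_{\omega'}$ is at least $\kappa$ from the boundary of $E_\omega$.*

*Proof.* We start in the plane. For $\omega\in\Sigma^m$ put $h_k=\sum_{j\le k}\sigma_j\xi_j\lambda^j$ and
$$P_\omega=\sum_{k=1}^m\big(\xi_k\lambda^k,\ h_{k-1}\xi_k\lambda^k-\sigma_k\lambda^{2k}\big),\qquad N_\omega=(-h_m,1).$$
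Then $\|P_\omega\|\le1/50$. If $\omega'$ first differs from $\omega$ at $e$, then
$$\langle N_\omega,P_{\omega'}-P_\omega\rangle=\sum_{k\ge e}\Big[(\sigma_k-\sigma_k')\lambda^{2k}+(h_m-h_{k-1})\xi_k\lambda^k-(h_m-h'_{k-1})\xi_k'\lambda^k\Big].$$
The term $k=e$ is within $4\lambda^{2e+1}$ of $\sigma_e\lambda^{2e}(2-\sigma_e\sigma_e'-\xi_e\xi_e')$, and the last factor is at least $2$. Each later term has absolute value at most $8\lambda^{e+k}$. Hence
$$\sigma_e\langle N_\omega,P_{\omega'}-P_\omega\rangle\ge(2-20\lambda)\lambda^{2e}\ge\lambda^{2m}.\tag{7}$$

Next split $\omega\in\Sigma^{nm}$ into blocks $\omega^1,\dots,\omega^n$ of length $m$. Let $\mathbf e_2$ be the second basis vector. Padding with zeros, define
$$Q_\omega=\mathbf e_2+n^{-1/2}(P_{\omega^1},\dots,P_{\omega^n}),\qquad v_\omega=(N_{\omega^1},\tau N_{\omega^2},\dots,\tau^{n-1}N_{\omega^n}).$$
Choose $\tau>0$ so small that $\|v_\omega-\mathbf e_2\|\le1/50$ and the first differing block always determines the sign of $\langle v_\omega,Q_{\omega'}-Q_\omega\rangle$. By (7), this sign is $\sigma_e$.

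Inversion turns these halfspaces into balls. Put
$$c_\omega=\langle v_\omega,Q_\omega\rangle,\qquad z_\omega=Q_\omega/\|Q_\omega\|^2,\qquad a_\omega=v_\omega/(2c_\omega),$$
and let $E_\omega$ have center $a_\omega$ and radius $\|a_\omega\|$. Here $c_\omega\in[0.95,1.05]$, $\|a_\omega\|\in[0.46,0.54]$, and $\|Q_\omega\|,\|z_\omega\|\in[0.98,1.03]$. Direct calculation gives
$$\|a_\omega\|^2-\|z_{\omega'}-a_\omega\|^2=\frac{\langle v_\omega,Q_{\omega'}-Q_\omega\rangle}{c_\omega\|Q_{\omega'}\|^2},\qquad\|z_\omega-z_{\omega'}\|=\frac{\|Q_\omega-Q_{\omega'}\|}{\|Q_\omega\|\|Q_{\omega'}\|}.$$
The first identity proves property 2. For $n=1$, together with (7), it also puts $z_{\omega'}$ at least $\lambda^{2m}/3$ from the boundary. The second identity and (7) separate the points by at least $\lambda^{2m}/(2\sqrt n)$. Every point is at least $0.44$ from every center. Scaling by $r/3$ completes the construction. □

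**Theorem 9.** *Let $d\ge2$.*

*(a) Suppose $X=rL\sqrt T/d\ge C$ and $d\ln X\le T$. There is a finite set $\mathcal C\subset\mathbb R^d$ of diameter at most $3r+1/L$ on which every learner has, for some loss sequence,*
$$\mathbf E\sup_{\epsilon\le r}\mathrm{Reg}(\epsilon)\ge\sqrt{dT\ln X}/C .$$

*(b) If $\mathcal C$ is a Euclidean ball of radius at least $1/L$ and $T\ge C$, every learner has $\mathbf E\sup_\epsilon\mathrm{Reg}(\epsilon)\ge\sqrt{T\ln T}/C$ for some loss sequence.*

*Proof.* For (a) take $n=\lfloor d/2\rfloor$. For (b) take $n=1$, $r=1/(10L)$ and $X=\sqrt T/10$. In both cases set
$$m=\lfloor(\ln X)/20\rfloor,\qquad H=nm\le T,\qquad T_0=\lfloor T/H\rfloor,\qquad\gamma=\frac1{32\sqrt{T_0}}.$$
Since $\lambda^{-2m}\le\sqrt X$, we have $L\kappa\ge\frac19\sqrt{nX/T}$. Also $\gamma\le\frac1{32}\sqrt{2nm/T}$. So $3\gamma/L<\kappa/2$ once $C$ is large.

Take two copies of the configuration in Lemma 8, indexed by $s=\pm1$ and offset by a vector of length $2r+1/L$. In copy $-1$, relabel the words by negating every $\sigma_e$. Property 2 becomes: $z^s_{\omega'}\in E^s_\omega$ if and only if $\sigma_e=s$. For (a), let $\mathcal C$ consist of all the points and centers. For (b), place them inside the given ball.

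Draw $\omega\in\Sigma^H$ uniformly. Play $H$ epochs of $T_0$ rounds, followed by zero losses. In epoch $e$, use the losses $l^\zeta$ with
$$S^s=\{z^s_{\omega'}:\omega'_j=\omega_j\text{ for all }j<e\}$$
and independent signs of mean $\gamma\sigma_e$. The targets $b^s=z_\omega^s$ belong to $S^s$ in every epoch.

Fix a round of epoch $e$ and draw $x\sim p_t$. Call $x$ *stray* if it is farther than $3\gamma/L$ from $S^+\cup S^-$. By (3) and the bound following it, the mean loss of a stray action exceeds that of each target by at least $2\gamma$.

Any other $x$ is within $3\gamma/L$ of a unique point $z^s_{\omega'}\in S^s$. Its mean loss is at least that of $b^s$. Its mean loss minus that of $b^{-s}$ is at least $s\sigma_e\gamma/4$. Moreover, if $\omega'_e\ne\omega_e$, then $x\in E^s_\omega$ exactly when $\sigma_e=s$. In case (a) this holds because $x=z^s_{\omega'}$, and in case (b) it follows from property 3.

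Define $\psi=1/4$ for stray $x$, and $\psi=\mathbf I[\sigma_e=s]-\mathbf I[\omega_e=\omega_e']$ otherwise. Let
$$\Gamma=\sum_{s=\pm1}G(E_\omega^s\cap\mathcal C,\ b^{-s}).$$
By the preceding observations, the mean contribution of $x$ to $\Gamma$, given $\omega$ and the past, is at least $\frac\gamma4\big(\psi-\frac14\mathbf I[x\text{ is stray}]\big)$.

If the signs in epoch $e$ were unbiased, $\omega_e$ would be independent of $(x,\omega_1,\dots,\omega_{e-1})$, and $\psi$ would have mean $1/4$. The bias contributes relative entropy at most $\gamma^2$ per round. By Pinsker's inequality, it changes the joint law by at most $1/32$ in total variation. Since $|\psi|\le1$, we get $\mathbf E\psi\ge3/16$.

Let $\pi$ be the probability of a stray action, averaged over the $HT_0$ rounds. If $\pi\le1/4$, then $\mathbf E\Gamma\ge\gamma HT_0/32$. If $\pi>1/4$, then
$$\mathbf E\,G(\mathcal C,b^+)\ge\gamma HT_0(2\pi-\tfrac14)\ge\gamma HT_0/4 .$$
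In (a), $\mathcal C$ is a disjoint union of two balls of radius $r$, and in (b) it is itself a ball. So in either case the regret in the statement has expectation at least $\gamma HT_0/64=\Omega(\sqrt{HT})$. Some fixed loss sequence attains this expectation. □

**Remark 2.** With Theorem 4, part (b) supplies the case $\alpha=0$ of Corollary 6. On a fixed ball of radius at least $1/L$ in dimension $d\ge2$, the minimax value of $\sup_\epsilon\mathrm{Reg}(\epsilon)$ is $\Theta(\sqrt{T\ln T})$. The logarithm is absent for every $\alpha\in(0,1)$.

## Application to Correlated Equilibria

Consider a game in which each player's action space satisfies the assumptions of Theorem 5. Suppose each player's loss is measurable, lies in $[0,1]$, and is $L$-Lipschitz in that player's own action. Fix $\alpha\in(0,1)$. Let every player run Algorithm 2 with $g(r)=r^\alpha$ and $\beta=\min\{\alpha,1/2\}$ on its expected loss against the others' current distributions. Let $\hat Q$ be the time average of the product distributions played.

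**Corollary 10.** *Under $\hat Q$, for all $\epsilon$ at once, a player who replaces every recommendation in a ball of radius $\epsilon$ by one fixed action gains at most $C\sqrt{d/\alpha}\,(L\epsilon)^\alpha\,T^{-(1-\alpha)/2}$.*

*Proof.* The gain equals $G(B(a,\epsilon),b)/T$. Apply the upper bound of Theorem 5, using $K_T(g)\ge\delta^\alpha/(2\sqrt T)$. □

## Conclusion

We have determined how internal regret for non-convex Lipschitz losses depends on the radius of the swap, both up to a prescribed radius and across all radii together. Three questions remain open here. The two sides of Theorem 5 differ by a factor of order $\sqrt{d/\beta}$. Theorem 9 does not say whether the logarithm is needed when $d=1$. Finally, our algorithms use full information, and we do not know the corresponding integral test for bandit feedback.
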